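# Lossless Federated LoRA Aggregation via Sharing and Stacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank adaptation (LoRA) combines poorly with federated averaging, because a sum of low-rank adapters need not have low rank. A common remedy is to assume that the clients share a subspace. This paper proves a converse that holds for every population of clients. We compare arbitrary aggregators, which see the whole sampled cohort and return a matrix of rank $R$, with rules that act on one client at a time. Such a rule keeps the components in a fixed row space and a fixed column space, stacks a few exceptional components, and discards the rest. We show that it attains the optimal mean squared error within a factor $1+\varepsilon$ at expected rank $O(R\{\log(1/\varepsilon)/\log\log(1/\varepsilon)\}^2)$. It attains that error with no loss at expected rank $O(R(\log d/\log\log d)^2)$, where $d$ is the smaller matrix dimension. Both overheads are optimal. The rule is computed in polynomial time, whether or not the backbone is known, with no incoherence, eigengap or boundedness condition. Consequently, accurate low-rank aggregation forces a model with shared subspaces, few contaminated clients and a small residual, provided that both LoRA factors may be shared. We also show that one SVD of a randomly phased sum of pairwise contrasts finds such subspaces up to constant factors.

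## 1 Introduction

Large language models are usually adapted to a new task by changing few parameters. In low-rank adaptation (LoRA) [13], a weight matrix $W_0\in\mathbb R^{q\times p}$ is replaced by $W_0+BA$, where the adapter $BA$ has small rank. In the federated version, a server samples a cohort of clients and averages their adapters. An average of $n$ adapters can have $n$ times their rank, so it must be compressed before it can serve as an adapter again.

Three remedies are in common use. Factor-level methods freeze or share one factor [6, 21], possibly choosing it from the data [26]. Stacking keeps every client's factors and accepts the growth in rank [25]. SVD-based methods form the average and truncate it [1, 15]. Truncation is the most accurate choice at a given rank, but it is a nonlinear function of the whole cohort and does not say what the clients have in common. The exactness guarantees we know are sufficient conditions: the bases are frozen [19], or the server rank covers the union of the client subspaces [3].

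He, Chen and Feng [9] ask which object should be shared, and what shared structure can be identified when the server sees only adapted weights. Their procedure, CLAIR, removes the backbone by taking pairwise contrasts. It splits these into a shared row-space part, a block-sparse part due to contaminated clients, and a residual. They assume that this decomposition exists, and recover it under incoherence, boundedness and eigenvalue conditions. This leaves open whether the decomposition is the right one. A population might have some other structure that an SVD exploits and that no fixed subspace captures.

We prove that, up to a rank overhead whose order we determine exactly, there is no other structure. The one amendment needed is that a column space may be shared along with the row space. Our results are as follows.

1. For every population, a *share-and-stack* rule matches the best rank-$R$ aggregator within a factor $1+\varepsilon$, or with no loss, at the overheads stated in the abstract. The rule can be found in polynomial time (Theorem 2 and Corollary 2).
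2. Neither overhead can be improved, even for rank-one adapters (Theorem 3).
3. Suitable subspaces can be read off from a single noisy sum of contrasts, with a guarantee for the whole population (Theorem 1).

The closest mathematical results are of two kinds. Flanders [5] showed that if every member of a linear space of matrices has rank at most $R$, then all members vanish after $R$ row directions and $R$ column directions are projected out. This concerns exact rank and all linear combinations. Noncommutative Khintchine and Rosenthal inequalities split a random sum into row, column and diagonal parts [2, 14, 18], which correspond to our two shared parts and our stacked part. They are equivalences up to constant factors. A constant factor says little when the optimal error is a fixed fraction of the total, and it does not provide an estimator based on one observed sum. Matrices with shared row and column components were studied as a statistical model by Tang, Yuan and Zhang [22].

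Technically, we rely on two new arguments. The first is a leave-one-out inequality for randomly phased sums, derived from a matrix version of Dufresnoy's area inequality [4]. Complex analysis replaces convexity here, as it does in [18]. The second shows that a constant-factor compression is nearly lossless when applied at a point where greedy improvement has stalled above the optimal error. The alternation of growing and pruning is borrowed from sparse recovery [10, 17].

### 1.1 Notation

We write $\operatorname{ave}_k$ for the average over clients, and $C,c$ for positive absolute constants. Projectors are orthogonal, and $P^\perp=I-P$. A matrix $X$ has singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, norms $\|X\|_{\rm F}$, $\|X\|_{\rm op}$, $\|X\|_*$, and best rank-$m$ approximation $[X]_m$. For real random matrices, $\langle X,Y\rangle=\mathbb E\operatorname{tr}(X^\top Y)$ and $\|X\|^2=\mathbb E\|X\|_{\rm F}^2$.

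For a real or complex matrix, define two soft ranks,
$$
\rho(X)=\sum_j\min\{\sigma_j^2,1\}=\min_L\{\operatorname{rank}L+\|X-L\|_{\rm F}^2\},\qquad \nu(X)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.\tag{1}
$$
Then $\nu\le\rho\le2\nu$ and $\rho(X+Y)\le2\rho(X)+2\rho(Y)$. If $a\ge1$ and $\|U\|_{\rm op}\|V\|_{\rm op}\le a$, then $\rho(UXV)\le a^2\rho(X)$.

## 2 Problem setup

Consider $K$ clients with arbitrary weights $W^{(1)},\dots,W^{(K)}\in\mathbb R^{q\times p}$. A cohort consists of $n\le K$ indices $k_1,\dots,k_n$, drawn independently and uniformly.

A *rule* $G$ assigns a matrix $G^{(k)}$ to each client. We use the same letter for its cohort sum, the random matrix $G=\sum_{i\le n}G^{(k_i)}$. Using sums in place of averages changes neither ranks nor ratios of errors. A deterministic matrix $M$ is identified with the rule $M^{(k)}=M/n$. With $\bar G=\operatorname{ave}_kG^{(k)}$,
$$
\|G\|^2=n\operatorname{ave}_k\|G^{(k)}-\bar G\|_{\rm F}^2+n^2\|\bar G\|_{\rm F}^2 .\tag{2}
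$$

The rule to be aggregated is $Z^{(k)}=W^{(k)}-W_0$. Let $\mathcal L_R$ consist of all square-integrable random matrices $L$ with $\mathbb E\operatorname{rank}L\le R$. They may depend on the population, the cohort and additional randomness in any way. For an integer $R\ge1$, our benchmark is
$$
\mathcal E_R(Z)=\inf_{L\in\mathcal L_R}\|Z-L\|^2 .
$$
It is at most the error of the truncated SVD $[Z]_R$.

**Definition 1 (Share-and-stack rule).** A rule $G$ has *budget* $b$, written $G\in\mathcal A_b$, if there are deterministic projectors $P,Q$ such that
$$
\operatorname{rank}P+\operatorname{rank}Q+n\operatorname{ave}_k\operatorname{rank}(Q^\perp G^{(k)}P^\perp)\le b .
$$

Writing $P=A^\top A$ and $Q=BB^\top$, such a rule has the form
$$
G^{(k)}=B^{(k)}A+BA^{(k)}+S^{(k)},\qquad S^{(k)}=Q^\perp G^{(k)}P^\perp .
$$
The server adds up the factors $B^{(k)}$ and $A^{(k)}$ and stacks the terms $S^{(k)}$. Hence $\mathcal A_b\subseteq\mathcal L_b$. Taking sums of subspaces shows that a linear combination of $G\in\mathcal A_b$ and $G'\in\mathcal A_{b'}$ lies in $\mathcal A_{b+b'}$. A deterministic matrix of rank $b$ lies in $\mathcal A_b$.

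If the backbone is unknown, we take $Z^{(k)}=W^{(k)}$. We then use the classes $\mathcal A_b^\circ$ and $\mathcal L_R^\circ$ obtained by adding an arbitrary deterministic matrix, which plays the role of $nW_0$. The corresponding benchmark is $\mathcal E_R^\circ(Z)$, and it is at most $\mathcal E_R(Z)$.

**Remark 1 (Estimation alone does not force sharing).** Suppose that all adapters have rank at most $r$, with unrelated subspaces, and that we observe $\widehat W^{(k)}=W^{(k)}+\Xi_k$. As in [9], let the errors be independent, centered and $\tau$-sub-Gaussian as vectors in $\mathbb R^{pq}$. Consider
$$
\widetilde W^{(k)}=\operatorname{ave}_j\{\widehat W^{(j)}+[\widehat W^{(k)}-\widehat W^{(j)}]_{2r}\}.
$$
Each truncated contrast differs from $W^{(k)}-W^{(j)}$ by a matrix of rank at most $4r$ and spectral norm at most $2\|\Xi_k-\Xi_j\|_{\rm op}$. The risk is therefore at most $C\tau^2\{pq/K+r(p+q)\}$. When $p=O(q)$, this is the order of gain obtained in [9, Theorem 6] from a shared row space. It is the need to aggregate at low rank that makes sharing unavoidable.

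## 3 Methodology

Our procedure, SHare-And-stack via Repeated Pruning (SHARP), has three components. Let $C_0$ be the absolute integer in Theorem 1, and set
$$
m=C_0R,\qquad C_1=17C_0,\qquad s=(C_1+1)R .
$$

For a rule $Y$ and an integer $a\ge1$, define the rule $\operatorname{Top}_a(Y)$ as follows. Pool the nonzero rank-one terms in the SVDs of all the $Y^{(k)}$. Keep the $\lceil aK/n\rceil$ largest, or all of them if there are fewer, and give each client the sum of its own retained terms. Since $n\le K$, the result $S$ satisfies $n\operatorname{ave}_k\operatorname{rank}S^{(k)}\le a+1$.

### 3.1 Shared subspaces from a single contrast

Draw uniform clients $j_i,j_i'$ and uniform points $z_i$ on the complex unit circle, all independently. Form
$$
D_n=\sum_{i=1}^nz_iX_i,\qquad X_i=Z^{(j_i)}-Z^{(j_i')}.\tag{3}
$$
The backbone cancels, as in [9]. The server needs only this one weighted sum. Let $\widehat Q$ project onto the span of the real and imaginary parts of the top $m$ left singular vectors of $D_n$. Define $\widehat P$ likewise from the right singular vectors. Both have rank at most $2m$.

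### 3.2 Pruning

Given a rule $Z$, compute $\widehat P$ and $\widehat Q$. For each reference client $j$, set
$$
Y^{(k)}=\widehat Q^\perp(Z^{(k)}-Z^{(j)})\widehat P^\perp,\qquad N=Y-\operatorname{Top}_m(Y),\qquad G^{(k)}=Z^{(k)}-Z^{(j)}-N^{(k)},
$$
and form the candidate
$$
G+[\mathbb E(Z-G)]_{11m}.\tag{4}
$$
Let $\operatorname{Prune}(Z)$ be the candidate closest to $Z$ in the norm (2).

### 3.3 Growing

Given a residual rule $F$, put $\mu=\mathbb EF$ and $F_0=F-\mu$. Let $P$ and $Q$ project onto the top $s$ eigenvectors of $\mathbb EF_0^\top F_0$ and $\mathbb EF_0F_0^\top$, and let $S=\operatorname{Top}_s(F_0)$. The four search directions are
$$
H_1=[\mu]_s,\qquad H_2=F_0P,\qquad H_3=QF_0,\qquad H_4=S-[\mathbb ES]_s .\tag{5}
$$
Their budgets are at most $s$, $s$, $s$ and $3s$.

If the backbone is unknown, we omit the truncation in (4) and take $H_1=\mu$.

## 4 Computation

Fix $\varepsilon\in(0,1/20]$, and let $C_2$ be the absolute constant in (S6). Let $t\ge3$ be the least integer with $C_2t^2(e/t)^t\le\varepsilon/4$. Then
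$$
t\le C\ell(\varepsilon),\qquad \ell(\varepsilon):=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
$$
Set $J=\lceil2C_2t^2\rceil$ and $T=\lceil\log_2(2C_1/\varepsilon)\rceil$.

**Algorithm 1 (SHARP).**

1. Set $G_1=\operatorname{Prune}(Z)$.
2. Repeat the following epoch $T$ times.
   - For $j=1,\dots,J$, compute $G_j'=\operatorname{Prune}(G_j)$ and the directions (5) for $F=Z-G_j$. Let $G_{j+1}$ be the orthogonal projection of $Z$ onto $\operatorname{span}\{G_j,G_j',H_1,\dots,H_4\}$.
   - Replace $G_1$ by the rule among $G_1',\dots,G_J'$ that is closest to $Z$.
3. Output the rule $\widehat G$ closest to $Z$ among all the $G_j$ and $G_j'$ computed.

Each call to Prune is repeated $\lceil\log_{10}\{100(TJ+1)\}\rceil$ times, and the result closest to its input is kept. By (2), each projection is a least-squares problem in six unknowns. The algorithm uses $K^2\operatorname{polylog}(1/\varepsilon)$ SVDs of matrices of side at most $\max(p,q)$, and polynomially many other arithmetic operations. These counts do not depend on the conditioning of the weights.

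## 5 Recovery analysis

### 5.1 A leave-one-out inequality

For matrices $X,S$ of the same size, write
$$
X|_S=(I+SS^*)^{-1/2}X(I+S^*S)^{-1/2}.
$$
This damps $X$ in the row and column directions where $S$ is large.

**Proposition 1.** *For every population and every $n\ge1$, the sums (3) satisfy*
$$
(n+1)\,\mathbb E\,\nu(X_{n+1}|_{D_n})\le\mathbb E\,\nu(D_{n+1}).
$$

Thus, if the sum has small soft rank, a fresh contrast is almost explained by the singular subspaces of the earlier sum. The complex phases matter. With real signs, $p=q=1$, $X_i=\pm1$ and $n$ even, the left side would be at least $c\sqrt n$, while the right side is at most one.

### 5.2 Stable recovery

**Theorem 1 (Recovery from one contrast).** *There is an absolute integer $C_0$ with the following property. Let $n\ge1$, and suppose that $\mathcal E_R^\circ(Z)<R\lambda$. Compute $\widehat P,\widehat Q$ from $D_n+\Xi$, where $\Xi$ is any random matrix, possibly dependent on $D_n$. With probability at least $0.9-\mathbb P(\|\Xi\|_{\rm op}^2>\lambda)$,*
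$$
n\operatorname{ave}_{j,k}\rho\bigl\{\lambda^{-1/2}\widehat Q^\perp(Z^{(j)}-Z^{(k)})\widehat P^\perp\bigr\}\le C_0R .\tag{6}
$$

By (1), the bound (6) splits the contrasts into a shared part, a sparse part and a small residual. It covers all pairs of clients, including those never sampled, and the estimator does not use $\lambda$. The following consequence applies to a two-sided version of the model in [9].

**Corollary 1.** *Suppose that, for $k$ in a set $\mathcal C$ of $\eta K$ clients,*
$$
W^{(k)}=W_0+B^{(k)}A+BA^{(k)}+E^{(k)},\tag{7}
$$
*where $\operatorname{rank}A+\operatorname{rank}B\le R$ and $\operatorname{ave}_{k\in\mathcal C}\|E^{(k)}\|_{\rm F}^2\le\delta^2$. These clients report $W^{(k)}+\Xi_k$, with errors as in Remark 1 and $\tau>0$. The other reports are arbitrary. Form (3) from the reports, with $n(1-\eta)\le1/20$. With probability at least $0.7$, there is a set $\mathcal G$ containing all but a fraction $C_0R/n$ of the pairs in $\mathcal C^2$ such that*
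$$
\frac1{|\mathcal C|^2}\sum_{(j,k)\in\mathcal G}\|\widehat Q^\perp(W^{(j)}-W^{(k)})\widehat P^\perp\|_{\rm F}^2\le C\{\delta^2+R\tau^2(p+q)\}.
$$

Unlike [9, Theorem 2], this requires no incoherence, eigenvalue or boundedness condition, and no knowledge of which factor is shared. In exchange, it uses $O(R)$ directions and allows exceptional pairs.

Theorem 1 also gives the guarantee for pruning.

**Lemma 1.** *For every rule $Z$, we have $\operatorname{Prune}(Z)\in\mathcal A_{C_1R}$. With probability at least $0.9$,*
$$
\|Z-\operatorname{Prune}(Z)\|^2\le C_1\mathcal E_R(Z).
$$
*For an unknown backbone, the same holds with $\mathcal A^\circ$ and $\mathcal E^\circ$.*

## 6 Error analysis

We now state the main result.

**Theorem 2 (Sharing and stacking are optimal).** *For every population, every $n\le K$, every integer $R\ge1$ and every $\varepsilon\in(0,1/20]$, Algorithm 1 returns a rule $\widehat G\in\mathcal A_b$ with $b\le CR\,\ell(\varepsilon)^2$. With probability at least $0.99$,*
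$$
\|Z-\widehat G\|^2\le(1+\varepsilon)\,\mathcal E_R(Z).
$$
*For an unknown backbone, the same holds with $\mathcal A^\circ$ and $\mathcal E^\circ$.*

The overhead does not depend on $p$, $q$, $n$ or $K$. The error is relative to $\mathcal E_R(Z)$, which may be arbitrarily small compared with $\|Z\|^2$.

**Corollary 2 (Lossless aggregation).** *Let $d=\min(p,q)\ge20$. In polynomial time and with probability at least $0.99$, one can find a rule $G$ of budget $CR(\log d/\log\log d)^2$ with $\|Z-G\|^2\le\mathcal E_R(Z)$. The same holds for an unknown backbone.*

Since $\mathcal A_R\subseteq\mathcal L_R$, this rule also fits at least as well as every rule of budget $R$. It therefore matches the optimal value of the nonconvex decomposition problem, at the cost of a larger budget.

**Theorem 3 (The overheads are sharp).** *There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$ and every integer $R\ge1$, some population of rank-one adapters and some cohort size have the following property:*
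$$
G\in\mathcal A_b,\quad \|Z-G\|^2\le(1+\varepsilon)\|Z-[Z]_R\|^2\quad\Longrightarrow\quad b\ge cR\,\ell(\varepsilon)^2 .
$$
*For $R=1$ and every sufficiently large $d$, some population of $d\times d$ adapters requires $b\ge c(\log d/\log\log d)^2$ for lossless aggregation.*

The overhead comes from collisions. If $d$ sampled clients each use one of $d$ directions, about $\log d/\log\log d$ of them agree by chance. An SVD captures the square of that number with one unit of rank. A rule fixed before the cohort is drawn cannot know where the collision will occur.

Theorem 2 turns the collaborative model from an assumption into a conclusion.

**Corollary 3 (The collaborative model is necessary).** *Suppose that $Z^{(k)}=W^{(k)}-W_0$ satisfies $\mathcal E_R(Z)\le n\delta^2$, and let $b=CR\,\ell(\varepsilon)^2$ be as in Theorem 2. Then (7) holds on a set $\mathcal C$, with*
$$
\operatorname{rank}A+\operatorname{rank}B\le b,\qquad |\mathcal C|\ge\Bigl(1-\frac bn\Bigr)K,\qquad \frac1K\sum_{k\in\mathcal C}\|E^{(k)}\|_{\rm F}^2\le(1+\varepsilon)\delta^2 .
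$$

This is informative when the cohort is much larger than $R$ and $\delta^2$ is smaller than the variance between clients. Finally, no part of Definition 1 can be dropped. In particular, a shared row space alone does not suffice.

**Proposition 2.** *For every $d$, there are populations of $d\times d$ adapters of rank at most one, and cohort sizes, with the following properties.*

*(i) $\mathcal E_2(Z)=0$, but every rule of budget $b$ with $P=0$ or $Q=0$ has error at least $(1/2-4b/d)\|Z\|^2$.*

*(ii) $\mathcal E_1(Z)=0$, but every rule of budget $b$ without stacked terms has error at least $(1-b/d)\|Z\|^2$.*

## 7 Summary

A shared row space, a shared column space and a few stacked exceptions achieve whatever low-rank aggregation can achieve. The rank overhead for relative accuracy $\varepsilon$ has order exactly $\ell(\varepsilon)^2$, and it is attained in polynomial time.

The results concern one aggregation step, squared Frobenius error and sampling with replacement. The budget controls the stacked rank in expectation. Theorem 1 uses a single sum, whereas Theorem 2 uses all $K$ adapters. The absolute constants are large, and we make no claim about practical performance. Extending the comparison to a full training trajectory remains open.

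# Supplementary Material

## S1 Proofs for recovery analysis (Section 5)

### S1.1 Supporting results

We use the matrix Fejér–Riesz theorem [20] in the following form. A matrix trigonometric polynomial that is positive definite on the unit circle equals $\Phi(z)^*\Phi(z)$ there, for a matrix polynomial $\Phi$ that is invertible on the closed unit disc.

**Lemma S1.** *Let $S,X\in\mathbb C^{q\times p}$ and $S_z=S+zX$, with $z$ uniform on the unit circle. Then the following expectation is real, and*
$$
\mathbb E\operatorname{tr}\{(I+S_z^*S_z)^{-1}S_z^*\,zX\}\ge\nu(X|_S).
$$

*Proof.* Factor $I+S_z^*S_z=\Phi(z)^*\Phi(z)$ on the circle, and define
$$
N(z)=\begin{pmatrix}I\\S_z\end{pmatrix}\Phi(z)^{-1}=\sum_{j\ge0}N_jz^j .
$$
This function is analytic near the closed disc, and $N^*N=I$ on the circle. Hence $\sum_jN_j^*N_j=I_p$. Its derivative is
$$
N'=\begin{pmatrix}0\\X\end{pmatrix}\Phi^{-1}-N\Phi'\Phi^{-1}.\tag{S1}
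$$
On the circle, therefore,
$$
\operatorname{tr}(N^*zN')=\operatorname{tr}\{(I+S_z^*S_z)^{-1}S_z^*zX\}-\operatorname{tr}(z\Phi'\Phi^{-1}).
$$
The last term is analytic and vanishes at zero, so its mean is zero. The expectation in the lemma thus equals
$$
\sum_jj\|N_j\|_{\rm F}^2\ge p-\|N_0\|_{\rm F}^2 .
$$

Put $Y=X|_S$ and $V=(I+S^*S)^{1/2}\Phi(0)^{-1}$, so that $N_0^*N_0=V^*V$. The matrix $U=(I+SS^*)^{-1/2}(-S\ \ I)$ has orthonormal rows and satisfies $UN_0=0$. Evaluating (S1) at zero gives $UN_1=YV$. Hence
$$
V^*(I+Y^*Y)V\preceq N_0^*N_0+N_1^*N_1\preceq I .
$$
It follows that $VV^*\preceq(I+Y^*Y)^{-1}$, and so $\|N_0\|_{\rm F}^2\le p-\nu(Y)$. ∎

The next tool, of noncommutative Khintchine type, passes from signs to phases. Its proof uses the matrix Dyson equation [11], which is a regularized form of operator scaling [7], and a fourth-moment bound as in [8].

**Lemma S2.** *Let $x_1,\dots,x_n$ be real matrices and $\epsilon_i$ independent uniform signs. Let $\zeta_i$ be independent centered complex variables with $|\zeta_i|\le1$. Then*
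$$
\mathbb E\rho\Bigl(\sum_i\zeta_ix_i\Bigr)\le32\,\mathbb E\rho\Bigl(\sum_i\epsilon_ix_i\Bigr).
$$

*Proof.* Brouwer's theorem, applied to pairs of matrices between $0$ and $I$, gives a solution of
$$
\Gamma_1=\Bigl(I+\sum_ix_i\Gamma_2x_i^\top\Bigr)^{-1},\qquad \Gamma_2=\Bigl(I+\sum_ix_i^\top\Gamma_1x_i\Bigr)^{-1}.
$$
Set $y_i=\Gamma_1^{1/2}x_i\Gamma_2^{1/2}$ and $w=\sum_i\|y_i\|_{\rm F}^2$. Then $\sum_iy_iy_i^\top=I-\Gamma_1$ and $\sum_iy_i^\top y_i=I-\Gamma_2$. Both matrices have trace $w$.

Let $Q$ and $P$ be the spectral projectors of $\Gamma_1$ and $\Gamma_2$ for eigenvalues below $1/2$. Each has rank at most $2w$, and $\sum_i\|Q^\perp x_iP^\perp\|_{\rm F}^2\le4w$. By (1), the left side of the lemma is at most $8w$.

Let $Y=\sum_i\epsilon_iy_i$. Expanding over the three pairings of four signs gives
$$
\mathbb E\operatorname{tr}\{(Y^\top Y)^2\}\le\|I-\Gamma_1\|_{\rm F}^2+\|I-\Gamma_2\|_{\rm F}^2+\sum_{i,j}\|y_i^\top y_j\|_{\rm F}^2\le3w,
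$$
since the last sum equals $\|I-\Gamma_1\|_{\rm F}^2$. By Cauchy–Schwarz,
$$
w^2=\Bigl(\mathbb E\sum_j\sigma_j(Y)^2\Bigr)^2\le\mathbb E\nu(Y)\cdot\mathbb E\sum_j\{\sigma_j(Y)^2+\sigma_j(Y)^4\}\le4w\,\mathbb E\nu(Y).
$$
Finally, $\nu(Y)\le\rho(\sum_i\epsilon_ix_i)$, because $\Gamma_1$ and $\Gamma_2$ are contractions. ∎

### S1.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* With $D=D_{n+1}$,
$$
\nu(D)=\sum_{i=1}^{n+1}\operatorname{tr}\{(I+D^*D)^{-1}D^*z_iX_i\}.
$$
All terms have the same expectation. Apply Lemma S1 to the last one, conditionally on $D_n$ and $X_{n+1}$. ∎

*Proof of Theorem 1.* Rescale so that $\lambda=1$. Write $Z=M+L+F$, with $M$ deterministic, $L\in\mathcal L_R$ and $\|F\|^2\le R$. Let $(L',F')$ be an independent copy of $(L,F)$. The $X_i$ are symmetric, so $\sum_{i\le n}\epsilon_iX_i$ has the law of $(L-L')+(F-F')$. By (1), its expected soft rank $\rho$ is at most $4R$.

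Lemma S2, applied conditionally on the $X_i$, gives $\mathbb E\rho(D_n)\le128R$. Taking $\zeta_i=0$ for $i>1$ gives the same bound for $D_1$. Therefore $\mathbb E\rho(D_{n+1})\le512R$. By Proposition 1, the variable
$$
\Psi=n\operatorname{ave}_{j,k}\nu\{(Z^{(j)}-Z^{(k)})|_{D_n}\}
$$
has mean at most $512R$. Take $C_0=2^{21}$. By Markov's inequality, with probability at least $0.9$ we have both $\rho(D_n)\le m$ and $200\Psi\le m$. The first bound implies $\sigma_{m+1}(D_n)\le1$.

Suppose also that $\|\Xi\|_{\rm op}\le1$. The projector $\widehat Q^\perp$ annihilates the top $m$ left singular vectors of $D_n+\Xi$. Hence
$$
\|\widehat Q^\perp D_n\|_{\rm op}\le\sigma_{m+1}(D_n+\Xi)+1\le3,
$$
and so $\|\widehat Q^\perp(I+D_nD_n^*)^{1/2}\|_{\rm op}^2\le10$. The same argument applies on the right. For every $X$, it follows that
$$
\rho(\widehat Q^\perp X\widehat P^\perp)\le100\,\rho(X|_{D_n})\le200\,\nu(X|_{D_n}).
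$$
Averaging over pairs proves (6). ∎

### S1.3 Proofs of Corollary 1 and Lemma 1

*Proof of Corollary 1.* All $2n$ sampled clients lie in $\mathcal C$ with probability at least $0.9$. Conditionally on this event, they are uniform draws from the population $\mathcal C$, for which $\mathcal E_R^\circ\le n\delta^2$ by (2) and (7).

The noise in the contrast is $\Xi=\sum_kc_k\Xi_k$, where the coefficients are independent of the errors and $\mathbb E\sum_k|c_k|^2\le2n$. The usual net argument [24, Section 4.4], applied to the real and imaginary parts, gives $\mathbb E\|\Xi\|_{\rm op}^2\le Cn\tau^2(p+q)$. Take
$$
\lambda=n\delta^2/R+10Cn\tau^2(p+q).
$$
Then (6) holds with conditional probability at least $0.8$. Let $\mathcal G$ consist of the pairs whose projected contrast has spectral norm at most $\sqrt\lambda$. On these pairs $\rho$ in (6) is a squared Frobenius norm, and on the others it is at least one. Both claims follow. ∎

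*Proof of Lemma 1.* In Section 3.2, $\widehat Q^\perp G^{(k)}\widehat P^\perp=\operatorname{Top}_m(Y)^{(k)}$. Thus $G\in\mathcal A_{6m}$, and every candidate lies in $\mathcal A_{17m}$.

Fix $\lambda>\mathcal E_R(Z)/R$ and rescale so that $\lambda=1$. On the event (6), some reference client satisfies $n\operatorname{ave}_k\rho(Y^{(k)})\le m$. At most $mK/n$ of the pooled singular values are then at least one, and all of these are retained. Hence $N_0=N-\mathbb EN$ satisfies
$$
\|N_0\|^2\le n\operatorname{ave}_k\|N^{(k)}\|_{\rm F}^2\le m .
$$

We have $Z-G=M+N_0$, where $M=\mathbb E(Z-G)$. Choose $L\in\mathcal L_R$ with $\|Z-L\|^2\le R$, and write
$$
M=(L-G)+(Z-L-N_0).
$$
Applying (1) and taking expectations gives $\rho(M)\le7m+4m$. Therefore $\|M-[M]_{11m}\|_{\rm F}^2\le11m$, and the candidate has error at most $12m$.

On the original scale, the error is at most $12C_0R\lambda$ with probability at least $0.9$. The procedure does not depend on $\lambda$, so we may let $\lambda$ decrease to $\mathcal E_R(Z)/R$. For an unknown backbone, start from $\lambda>\mathcal E_R^\circ(Z)/R$. The candidate is then $G+M$, and its error is $\|N_0\|^2$. ∎

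## S2 Proofs for error analysis (Section 6)

### S2.1 Supporting results

We use the following inequality [23, Lemmas 3.4 and 6.7]. If $\mathcal Y$ is a sum of independent centered symmetric matrices of spectral norm at most one, then for $\theta>0$,
$$
\mathbb E\operatorname{tr}\exp(\theta\mathcal Y)\le\operatorname{tr}\exp\{(e^\theta-\theta-1)\,\mathbb E\mathcal Y^2\}.\tag{S2}
$$
We remove the dimension by subtracting the identity, as in [12, 16].

The next lemma says that a residual nearly orthogonal to the four search directions is nearly orthogonal to every low-rank random matrix.

**Lemma S3.** *Suppose that the directions (5) satisfy $|\langle F,H_a\rangle|\le\sqrt\gamma\,\|H_a\|$ for $a=1,\dots,4$, where $\gamma>0$. Then for every $L\in\mathcal L_s$ and $t\ge3$,*
$$
|\langle F,L\rangle|\le Ct\{\gamma+(e/t)^t\|F\|^2\}^{1/2}\|L\|.\tag{S3}
$$
*If $H_1=\mu$, the same holds for every $L\in\mathcal L_s^\circ$.*

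*Proof.* We bound $\langle\mu,L\rangle$ and $\langle F_0,L\rangle$ for all $L$ in the larger class $\mathcal L_{3s}$. For such $L$, and any random $U$ with $\|U\|_{\rm op}\le a$ almost surely,
$$
|\langle U,L\rangle|\le a\,\mathbb E\|L\|_*\le a\sqrt{3s}\,\|L\|.\tag{S4}
$$
For $a=1,2,3$ we have $\langle F,H_a\rangle=\|H_a\|^2$, and hence $\|H_a\|^2\le\gamma$.

*Step 1: the mean.* The bound on $H_1$ implies $\|\mu-H_1\|_{\rm op}^2\le\gamma/s$. By (S4),
$$
|\langle\mu,L\rangle|\le3\sqrt\gamma\,\|L\|\qquad(L\in\mathcal L_{3s}).
$$

*Step 2: large individual terms.* Let $v=n\operatorname{ave}_k\|S^{(k)}\|_{\rm F}^2$. Cauchy–Schwarz gives $\|\mathbb ES\|_*^2\le(s+1)v$. Therefore
$$
\|\mathbb ES-[\mathbb ES]_s\|_{\rm F}^2\le\frac{\|\mathbb ES\|_*^2}{s+1}\le v,
$$
and $\|H_4\|^2\le2v$. Since $F_0$ is centered, $\langle F_0,H_4\rangle=v$. The hypothesis and Step 1, applied to $H_4\in\mathcal L_{3s}$, give $v\le4\sqrt{2\gamma v}$. Thus $v\le32\gamma$.

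Put $N=F_0-S$. If a nonzero singular value was not retained, then at least $sK/n$ retained values are at least as large. Hence $\|N^{(k)}\|_{\rm op}^2\le32\gamma/s$ for all $k$. Moreover, $N_0=N-\mathbb EN$ satisfies $\|F_0-N_0\|^2\le v\le32\gamma$.

*Step 3: directions of large variance.* Each $N^{(k)}$ is a partial sum of the SVD of $F_0^{(k)}$, so
$$
\mathbb EN_0^\top N_0\preceq n\operatorname{ave}_kN^{(k)\top}N^{(k)}\preceq\mathbb EF_0^\top F_0 .
$$
The top $s$ eigenvalues of the last matrix sum to $\|H_2\|^2\le\gamma$, so its other eigenvalues are at most $\gamma/s$. The same holds on the left. Consequently, $Y=Q^\perp N_0P^\perp$ satisfies
$$
\|N_0-Y\|^2\le2\gamma,\qquad \mathbb EY^\top Y\preceq\frac\gamma sI,\qquad \mathbb EYY^\top\preceq\frac\gamma sI,\qquad \|Y\|\le\|F\|.
$$
It is a sum of independent centered matrices of spectral norm at most $\kappa=12\sqrt{\gamma/s}$.

*Step 4: the remainder.* Apply (S2) with $\theta=\log t$ to
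$$
\mathcal Y=\kappa^{-1}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
$$
Here $\mathbb E\mathcal Y^2\preceq I$ and $\operatorname{tr}\mathbb E\mathcal Y^2=2\|Y\|^2/\kappa^2$. Subtract $\operatorname{tr}I$ from both sides and use $e^{tx}-1\le e^tx$ on $[0,1]$. With $x_j=\sigma_j(Y)/\kappa$, this gives
$$
\mathbb E\sum_j(t^{x_j}+t^{-x_j}-2)\le2e^t\|Y\|^2/\kappa^2 .
$$
For $x\ge t\ge3$, we have $x^2\le t^{2-t}t^x\le2t^{2-t}(t^x+t^{-x}-2)$. The part $Y_>$ of the SVD of $Y$ with singular values above $t\kappa$ therefore satisfies
$$
\|Y_>\|^2\le4t^2(e/t)^t\|F\|^2 .
$$
By (S4), $|\langle Y-Y_>,L\rangle|\le21t\sqrt\gamma\,\|L\|$. Applying Cauchy–Schwarz to $F_0-Y$ and to $Y_>$ now bounds $|\langle F_0,L\rangle|$ by the right side of (S3). Together with Step 1, this proves the first claim.

Finally, suppose that $H_1=\mu$ and $L\in\mathcal L_s^\circ$. Then $\|\mu\|^2\le\gamma$. Let $L'$ be a copy of $L$ independent of $(F,L)$. We have $\langle F_0,L\rangle=\langle F_0,L-L'\rangle$, where $L-L'\in\mathcal L_{2s}$ and $\|L-L'\|\le\sqrt2\|L\|$. The bound just proved applies. ∎

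### S2.2 Proof of Theorem 2

Each epoch starts with budget at most $C_1R\le s$, and each step adds at most $7s$. All budgets are therefore at most $(7J+1)s\le CR\,\ell(\varepsilon)^2$.

By Lemma 1 and a union bound, with probability at least $0.99$ every call to Prune meets its error bound. Fix such an outcome of the algorithm. Take any $L\in\mathcal L_R$ and put $h_0=\|Z-L\|^2$. It suffices to show that some computed rule has error at most $(1+\varepsilon)h_0$. Suppose that none does.

Consider an epoch, and write $h_j=\|Z-G_j\|^2$ and $u=h_1-h_0>0$. Assume $u\le C_1h_0$, which holds in the first epoch. Since $h_1\ge\dots\ge h_{J+1}>h_0$, there is an index $j$ with
$$
h_j-h_{j+1}\le\gamma:=u/J .
$$
Let $F=Z-G_j$. The projection of $F$ onto the span used at step $j$ has squared norm $h_j-h_{j+1}$. Hence every $H$ in that span satisfies
$$
|\langle F,H\rangle|\le\sqrt\gamma\,\|H\|.\tag{S5}
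$$

We first show that $G_j$ is close to $L$. Put $f=\|G_j-L\|$. Lemma 1, applied to $G_j$, gives
$$
\|G_j-G_j'\|^2\le C_1\mathcal E_R(G_j)\le C_1f^2 .
$$
Decompose $G_j-L=(G_j-G_j')+(G_j'-L)$. The first term lies in the span, so (S5) applies to it. The second lies in $\mathcal L_s$ and has norm at most $(1+\sqrt{C_1})f$, so Lemma S3 applies to it. Using $\|F\|^2\le(C_1+1)h_0$, we obtain
$$
|\langle F,G_j-L\rangle|\le\sqrt\beta\,f,\qquad \beta=Ct^2\{\gamma+(e/t)^th_0\}.
$$
Consequently,
$$
h_0=\|F+(G_j-L)\|^2\ge h_j-2\sqrt\beta f+f^2\ge h_j+f^2/2-2\beta .
$$
Since $h_j>h_0$, this yields both $h_j\le h_0+2\beta$ and $f^2\le4\beta$.

The constant factor in Lemma 1 now multiplies only the small quantity $f^2$. By (S5),
$$
\begin{aligned}
\|Z-G_j'\|^2&=h_j+2\langle F,G_j-G_j'\rangle+\|G_j-G_j'\|^2\\
&\le h_j+\gamma+2C_1f^2\\
&\le h_0+C_2t^2\{u/J+(e/t)^th_0\},
\end{aligned}\tag{S6}
$$
for an absolute constant $C_2$. By the choice of $t$ and $J$, the next starting rule has excess error at most $u/2+\varepsilon h_0/4$. In particular, the assumption $u\le C_1h_0$ persists. After $T$ epochs, the excess is at most
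$$
2^{-T}C_1h_0+\varepsilon h_0/2\le\varepsilon h_0 ,
$$
a contradiction. Taking the infimum over $L$ proves the theorem.

For an unknown backbone, take $L\in\mathcal L_R^\circ$ and use the final assertions of Lemmas 1 and S3. The argument is otherwise unchanged. ∎

### S2.3 Proofs of Corollaries 2 and 3

For Corollary 2, assume by symmetry that $d=p$. Apply Theorem 2 with $\varepsilon=1/d$ and put $F=Z-\widehat G$. Let $P$ project onto a top eigenvector of $\mathbb EF^\top F$. The rule $\widehat G+FP$ needs one more unit of budget, and its error is at most
$$
(1-1/d)\|F\|^2\le(1-1/d^2)\,\mathcal E_R(Z).
$$
The same argument applies with $\mathcal E_R^\circ$.

For Corollary 3, take a rule $\widehat G$ meeting Theorem 2, with projectors $P,Q$. Let $\mathcal C=\{k:Q^\perp\widehat G^{(k)}P^\perp=0\}$ and $E^{(k)}=Z^{(k)}-\widehat G^{(k)}$. Definition 1 gives the rank bound and $|\mathcal C^c|\le bK/n$. By (2), $n\operatorname{ave}_k\|E^{(k)}\|_{\rm F}^2\le\|Z-\widehat G\|^2$, which gives the residual bound. ∎

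### S2.4 Proofs of Theorem 3 and Proposition 2

Suppose that $\mathbb EZ=0$ and $\|Z^{(k)}\|_{\rm F}\le1$ for all $k$. Let $G$ have projectors $P,Q$, and write
$$
b_S=n\operatorname{ave}_k\operatorname{rank}(Q^\perp G^{(k)}P^\perp),\qquad Y^{(k)}=Q^\perp Z^{(k)}P^\perp .
$$
By (2), $\|Z-G\|^2$ is at least $n/2$ times the average squared pairwise contrast of $Q^\perp(Z-G)P^\perp$. That contrast equals $Y^{(j)}-Y^{(k)}$ except on a fraction at most $2b_S/n$ of the pairs. Since $\|Y^{(j)}-Y^{(k)}\|_{\rm F}^2\le4$ and $\bar Y=0$,
$$
\|Z-G\|^2\ge n\operatorname{ave}_k\|Y^{(k)}\|_{\rm F}^2-4b_S .\tag{S7}
$$
Below, $u_1,u_2,\dots$ denote the standard basis vectors.

*Proof of Theorem 3.* For an integer $t\ge1$, set $N=3R(2t)^t$. Take the $K=2N$ adapters $\pm u_au_a^\top$, $a\le N$, and let $n=N$. Then $\|Z\|^2=N$. By (S7), every $G\in\mathcal A_b$ satisfies
$$
\|Z-G\|^2\ge\sum_{a\le N}(1-P_{aa})(1-Q_{aa})-4b_S\ge N-4b .\tag{S8}
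$$

Let $V$ count the coordinates that are drawn exactly $t$ times, always with a plus sign. Each coordinate has this property with probability
$$
\pi=\binom Nt(2N)^{-t}(1-1/N)^{N-t}\ge e^{-1}(2t)^{-t}.
$$
Two distinct coordinates both have it with probability at most $\{\binom Nt(2N)^{-t}\}^2\le e^2\pi^2$. Hence $\mathbb EV\ge R$ and $\mathbb EV^2\le9(\mathbb EV)^2$. The Paley–Zygmund inequality gives $\mathbb P(V\ge R/2)\ge1/36$. Therefore
$$
\|Z-[Z]_R\|^2\le N-t^2\,\mathbb E\min(V,R)\le N-Rt^2/72 .\tag{S9}
$$

Choose the largest $t$ with $3(2t)^t\le1/\varepsilon$. Then $\varepsilon N\le R$, and $t\ge c\,\ell(\varepsilon)$ for small $\varepsilon$. The assumed error bound, with (S8) and (S9), gives $4b\ge R(t^2/72-1)$. This proves the first claim.

For the second, take $R=1$ and the largest $t$ with $N\le d$, and pad the adapters with zeros. Lossless aggregation then requires $4b\ge t^2/72$. ∎

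*Proof of Proposition 2.* (i) Take the $4d$ adapters $\pm u_1u_a^\top$ and $\pm u_au_1^\top$, $a\le d$, and let $n=d$. Every cohort sum has rank at most two, and $\|Z\|^2=d$. If $Q=0$, then (S7) bounds the error below by $(d-\operatorname{rank}P)/2-4b_S\ge d/2-4b$. The case $P=0$ is symmetric.

(ii) For any $n$, take $K=2dn$ clients, of which $2d$ have adapters $\pm u_au_a^\top$ and the rest have adapter zero. Then $\mathbb E\operatorname{rank}Z\le1$ and $\|Z\|^2=1$. With $b_S=0$, (S7) bounds the error below by $d^{-1}\sum_a(1-P_{aa})(1-Q_{aa})\ge1-b/d$. ∎
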